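# Multi-pass Stochastic Gradient Descent beyond Quadratic Growth: Repetition Replaces Self-bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast learning rates for multi-pass stochastic gradient descent (SGD) are known for self-bounding convex losses, which grow at most quadratically. We study losses that grow faster and show that revisiting the training examples stabilizes the iteration. Without projecting iterates or clipping gradients, multi-pass SGD keeps its capacity-independent and capacity-dependent rates even under exponential growth. For the loss $|a-y|^q$ and approximation exponent $\alpha$, the rate $n^{-\alpha/(1+\alpha)}$ takes $n^{(1-\alpha-2/q)_+/(1+\alpha)}$ passes up to logarithms. No bounded unimodal stepsize sequence without abrupt drops does better. When $q(1-\alpha)>2$, nonincreasing stepsizes need polynomially more passes, and $T$ steps on a small reused sample have a better worst-case error than $T$ steps on fresh examples. For exponentially growing losses, the first error is polynomially small in $T$ and the second is at best polylogarithmically small.

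**Keywords:** stochastic gradient descent, learning theory, data reuse, lower bounds

## 1. Introduction

### 1.1 Background

The generalization theory of multi-pass SGD was developed for Lipschitz losses (Hardt et al., 2016; Lin et al., 2016a) and for least squares (Lin and Rosasco, 2017). Lei et al. (2021) covered both through the self-bounding condition $|\ell'|^2\le \widetilde A\ell+\widetilde B$. Their rates also involve a growth exponent $q\le2$, and their Remark 3 asks whether the growth assumption can be removed.

Self-bounding excludes powers above two and log-link losses such as the Poisson deviance. For these losses a gradient step can overshoot, which makes the next gradient larger and can lead to divergence. The usual remedies change the algorithm. We keep the algorithm and ask: *does its stability depend on whether examples are reused, and how many passes does a fast-growing loss require?*

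### 1.2 Main Contributions

We prove that self-bounding is needed only up to a loss level of about $n$ times the current excess risk. This level falls during training, so the safe stepsize rises. Matching lower bounds give the table below. Here $\chi=\alpha+q(1-\alpha)/2$, and logarithmic factors in polynomial rates are omitted.

| | power $q>2/(1-\alpha)$ | exponential growth |
|---|---|---|
| Passes for the rate $n^{-\alpha/(1+\alpha)}$, warm-up allowed | $n^{\frac{1-\alpha-2/q}{1+\alpha}}$ | $n^{\frac{1-\alpha}{1+\alpha}}$ |
| The same, nonincreasing stepsizes | $n^{\frac1{1+\alpha}-\frac1\chi}$ | $n^{\frac1{1+\alpha}}$ |
| Best error after $T$ steps on fresh examples | $T^{-\alpha/\chi}$ | $\ge 1/\mathrm{polylog}\,T$ |
| Error attained after $T$ steps with reuse | $T^{-\alpha/(2-2/q)}$ | $T^{-\alpha/2}$ |

The lower bounds hold for noiseless problems in dimension three and for the stepsizes of Definition 4.

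**Organization of the paper.** Section 2 states the results and Section 3 relates them to earlier work. Section 4 collects basic estimates. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2. Problem Formulation and Main Results

Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$ with $\mathcal Y\subseteq[-b,b]$. Let $\Phi$ be the feature map of a reproducing kernel Hilbert space, with $\|\Phi(x)\|\le\kappa$, and put $h_{\mathbf w}(x)=\langle \mathbf w,\Phi(x)\rangle$. The loss $\ell(a,y)\ge0$ is convex in $a$. We write $\mathcal E$ for the risk, $h_\rho$ for its minimizer, and $\mathcal E_{\mathbf z}$ for the empirical risk on $n$ independent examples. With independent uniform indices $j_t$, SGD is
$$\mathbf w_1=0,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\ell'(h_{\mathbf w_t}(x_{j_t}),y_{j_t})\Phi(x_{j_t}).$$
The stepsizes are positive and fixed in advance. Put $S_t=\sum_{k\le t}\eta_k$ and $\bar{\mathbf w}_T=S_T^{-1}\sum_{t\le T}\eta_t\mathbf w_t$. The case $n=\infty$ means that each step draws a fresh example from $\rho$.

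Let $\hat h$ be the truncation of $h$ to $[-b,b]$. The *error* of $\mathbf w$ is $\mathcal E(\hat h_{\mathbf w})-\mathcal E(h_\rho)$. The next three assumptions are taken from Lei et al. (2021).

**Assumption 1.** $\ell(\hat h(x),y)\le\ell(h(x),y)$ for all $h,x,y$. We therefore take $|h_\rho|\le b$.

**Assumption 2.** For some $\alpha\in(0,1]$ and all $\lambda>0$, there is $\mathbf w_\lambda$ with $\mathcal E(\mathbf w_\lambda)-\mathcal E(h_\rho)+\lambda\|\mathbf w_\lambda\|^2\le c_\alpha\lambda^\alpha$.

**Assumption 3.** For some $\zeta\in(0,2)$, the expected logarithm of the empirical $\ell_2$ covering number of $\{h_{\mathbf w}:\|\mathbf w\|\le1\}$ at any scale $s$ is at most $c_\zeta s^{-\zeta}$. For some $\beta\in(0,1]$ and all $|h|\le b$,
$$\mathbb E\big(\ell(h(x),y)-\ell(h_\rho(x),y)\big)^2\le c_\beta\big(\mathcal E(h)-\mathcal E(h_\rho)\big)^\beta .$$

In place of self-bounding and growth conditions, we only require that
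$$\bar\ell(s)=\sup_{|a|\le s,\,y}\ell(a,y),\qquad A(V)=1+\sup\Big\{\frac{|\ell'(a,y)|^2}{1+\ell(a,y)}:\ \ell(a,y)\le V\Big\}$$
be finite for all $s$ and $V$. The second supremum includes all subgradients. For a target error $\epsilon$ we write
$$R=R_\epsilon=\epsilon^{-\frac{1-\alpha}{2\alpha}},\qquad\text{so that}\qquad R^2/\epsilon=\epsilon^{-1/\alpha}.$$

**Remark 1.** Self-bounding means that $A$ is bounded. For $|a-y|^q$ and $(1-ya)_+^q$ with $q>2$, we have $A(V)=O((1+V)^{1-2/q})$. For $\cosh(a-y)-1$ we have $A(V)=O(1+V)$. The same holds for the Poisson deviance $e^y(e^{a-y}-(a-y)-1)$, where the response $e^y$ lies in $[e^{-b},e^b]$. Iterated exponentials add only logarithmic factors.

### 2.1 Learning Rates

**Theorem 2.** *Let Assumptions 1 and 2 hold and put $r=\alpha/(1+\alpha)$. If Assumption 3 also holds, one may take*
$$r=\frac{2\alpha}{\alpha(4-2\beta+\beta\zeta)+(1-\alpha)\zeta}.$$
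*There is a constant $C_1$, depending only on $\ell$, $\kappa$ and the constants in the assumptions, with the following property. Let $\epsilon\in(0,1]$, $\epsilon\ge n^{-r}$, $\delta\in(0,1/2]$ and $\epsilon^{-1/\alpha}\le S_T\le2\epsilon^{-1/\alpha}$. Define*
$$\Lambda=\log\frac{2T}\delta,\qquad Q=\frac{C_1\Lambda}\delta,\qquad H_t=Q\min\{1,S_t^{-\alpha}\},$$
$$V_t=\min\big\{600\,n\Lambda H_t,\ \bar\ell\big(5\kappa\sqrt{H_tS_t}\big)\big\}.$$
*Suppose that*
$$\max_{k\le t}\eta_k\le\frac1{C_1\Lambda^2}\min\Big\{\epsilon,\frac1{A(V_t)}\Big\}\qquad(t\le T).\tag{2.1}$$
*Then, with probability at least $1-\delta$, the error of $\bar{\mathbf w}_T$ is at most $32Q\epsilon$.*

**Remark 3.** The two exponents $r$ are those of Theorems 4 and 8(a) of Lei et al. (2021). Growth now affects the required stepsize but not the exponent. Whenever $A$ is polynomially bounded, as in all of Remark 1, polynomially many steps give the rate $\widetilde O(n^{-r})$, where $\widetilde O$ hides logarithms. The dependence on $\delta$ is weaker than theirs, because we bound the empirical risk of $\mathbf w_\lambda$ by Markov's inequality.

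### 2.2 Lower Bounds and the Number of Passes

**Assumption 4.** We have $\{0,1\}\subseteq\mathcal Y$ and $\ell(a,y)=\omega(y)L(a-y)$, with $\omega$ positive and bounded and $\omega(0)=1$. The function $L$ vanishes only at $0$ and has a locally Lipschitz derivative. It is either even or Lipschitz on $(-\infty,0]$. For some $\gamma>0$, the ratio $L'(a)/a^{1+\gamma}$ is nondecreasing on $[1,\infty)$.

**Definition 4.** Fix $\Gamma\ge1$. Stepsizes are *regular* if they are unimodal (nondecreasing, then nonincreasing) and satisfy $\eta_t\le\Gamma$ and $\eta_{t+1}\ge\eta_t/\Gamma$. An *output* is a convex combination $\sum_{k\le t}\pi_k\mathbf w_k$ with $t\le T$ and $\pi_{k+1}\ge\pi_k/\Gamma$.

Regular stepsizes include constant, polynomial, cosine and step-decay schedules, with or without warm-up. Outputs include every iterate, all uniform and tail averages, and $\bar{\mathbf w}_t$ for regular stepsizes.

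**Theorem 5.** *Let Assumption 4 hold and $\alpha\in(0,1)$. There is $c=c(\ell,\alpha,\Gamma)>0$ with the following property. Let $\epsilon\in(0,1)$, $n\le\infty$ and $J=\lceil\log_2T\rceil+3$, and let $M$ satisfy*
$$\frac1c\le M\le\frac{cR}J,\qquad \frac Tn\le\frac{cR^2}{(MJ)^2}.\tag{2.2}$$
*Assume one of the following:*

*(i) $M/L'(M)\le\eta_t\le\Gamma$ for all $t$;*

*(ii) the stepsizes are regular and $T\le c\,\epsilon^{-1/\alpha}L'(M)/(MJ^2)$.*

*Then, for the linear kernel on the ball of radius $2$ in $\mathbb R^3$, there is a distribution on which, with probability at least $3/4$, every output has error at least $c\epsilon$. It satisfies Assumptions 1–3 with $\beta=1$ and every $\zeta$, with constants independent of $\epsilon$, $n$ and the stepsizes.*

We say that a loss satisfying Assumption 4 has $q=\infty$ if $L$ grows at least exponentially at $+\infty$ and $A(V)=\widetilde O(V)$. Examples are $\cosh(a-y)-1$, $e^{(a-y)^2}-1$ and the Poisson deviance.

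**Corollary 6.** *Consider $|a-y|^q$ with $2<q<\infty$, or a loss with $q=\infty$, where $\{0,1\}\subseteq\mathcal Y$. Let $\alpha<1$ and $\chi=\alpha+q(1-\alpha)/2$. Guarantees are required with probability $3/4$, uniformly under Assumptions 1 and 2, and polynomial rates are understood up to logarithmic factors.*

*If $q(1-\alpha)\le2$, then $\widetilde O(1)$ passes give the rate $n^{-\alpha/(1+\alpha)}$. If $q(1-\alpha)>2$, the following hold among regular stepsizes.*

*(a) The number of passes necessary and sufficient for this rate is $n^{p_1}$, where $p_1=\frac{1-\alpha-2/q}{1+\alpha}$. It is attained by the increasing stepsizes $\eta_t=\eta_1t^{\alpha/(1-\alpha)}$.*

*(b) For nonincreasing stepsizes the number is $n^{p_2}$, where $p_2=\frac1{1+\alpha}-\frac1\chi>p_1$. It is attained by a constant stepsize.*

*(c) With fresh examples, the best error after $T$ steps is $T^{-\alpha/\chi}$ for $q<\infty$, and is $\Omega\big((\log T)^{-4\alpha/(1-\alpha)}\big)$ for $q=\infty$. With a reused sample of size $T^{1/(1+p_1)}$, the error is $\widetilde O(T^{-\alpha/(2-2/q)})$, which is polynomially smaller.*

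For example, if $q=8$ and $\alpha=1/2$, one pass through the data can only guarantee $n^{-1/5}$. The rate $n^{-1/3}$ takes $n^{1/6}$ passes with warm-up and $n^{4/15}$ passes without it.

## 3. Discussions

### 3.1 Related Work on Fast-growing Losses

Lin et al. (2016b) allow polynomial growth for the full-batch subgradient method. Their rates depend on $q$ and are slower than those of Lei et al. (2021) already for Lipschitz losses. Lin and Zhou (2018) analyze one-pass learning with convex losses. Schölpple et al. (2026) obtain fast rates for a broad class of implicitly regularized methods. They assume polynomial growth, and their result for gradient and mirror descent requires a globally smooth loss. We know of no earlier rates for unmodified multi-pass kernel SGD under exponential growth.

Divergence caused by superlinear gradients is well known (Hutzenthaler et al., 2011; Asi and Duchi, 2019), and Section 6.3 uses that mechanism. The new point is that it is triggered from the origin, with constant probability, whenever a regular schedule tries to learn too quickly. Proximal updates (Asi and Duchi, 2019) and gradient clipping (Zhang et al., 2020) lie outside our lower bound.

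### 3.2 Related Work on Data Reuse

Pillaud-Vivien et al. (2018) and Sekhari et al. (2021) show that several passes can beat one pass at equal sample size. Corollary 6(c) compares equal numbers of steps and gives the one-pass method unlimited data. Benefits of this stronger kind have been found for neural networks (Dandi et al., 2024; Charton and Kempe, 2024). Here they occur for linear prediction with a convex loss.

### 3.3 Discussions on Stepsize

Alimisis et al. (2025) and Liu et al. (2025) show that warm-up accelerates optimization when curvature is controlled by suboptimality. Our schedule follows the same principle. In our setting the relevant quantity is the largest loss of a single example, which is how $n$ enters the stepsize.

For $q=\infty$, part (i) of Theorem 5 with $M$ a large multiple of $\log T$ extends the lower bounds in Corollary 6(a) and (c) to all stepsizes in $[T^{-\Gamma},\Gamma]$. For finite $q$ we do not cover arbitrary oscillating schedules.

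## 4. Complexity Control and Basic Idea

### 4.1 Basic Estimates

In Sections 4 and 5 the hypotheses of Theorem 2 hold and $C_1$ is sufficiently large. Constants $C$ do not depend on $C_1$. Put
$$f_i(\mathbf w)=\ell(h_{\mathbf w}(x_i),y_i),\qquad e_i(\mathbf w)=f_i(\mathbf w)-\ell(\hat h_{\mathbf w}(x_i),y_i).$$
Then $0\le e_i\le f_i\le e_i+\bar\ell(b)$. Define
$$G(\mathbf w)=\mathcal E_{\mathbf z}(\mathbf w)-\mathcal E_{\mathbf z}(h_\rho)+Q\epsilon,\qquad \mathcal B=\{\mathbf w:\|\mathbf w\|\le8\sqrt QR\}.$$
For $n=\infty$, averages over $i$ are expectations and maxima are suprema.

**Lemma 7.** *With probability at least $1-\delta/2$ over the sample, the following hold.*

*(a) For all $\mathbf w\in\mathcal B$, $\ G(\mathbf w)\ge\epsilon+\frac1n\sum_ie_i(\mathbf w)+\frac12\big(\mathcal E(\hat h_{\mathbf w})-\mathcal E(h_\rho)\big)$.*

*(b) For each $t\le T$ there is $\mathbf c_t$ with $\|\mathbf c_t\|^2\le H_tS_t$ and $G(\mathbf c_t)\le3H_t$. If $S_t\le1$, then $\mathbf c_t=0$.*

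The proof is in Appendix B. From now on we fix such a sample, and $\mathbb E_k$ denotes expectation over $j_k$. Call time $k$ *tame* if $\max_if_i(\mathbf w_k)\le V_k$. Let $\tau$ be the first time that is not tame, with $\tau=\infty$ if there is none.

**Lemma 8.** *Let $k$ be tame and $\mathbf w_k\in\mathcal B$. Let $\mathbf p$ be determined by the past and satisfy $\|\mathbf w_k-\mathbf p\|\le\varrho$. Assume either*

*(a) $\varrho\ge1$ and $\|\mathbf w_k\|\le2\varrho$, or*

*(b) $192\Lambda\eta_k(1+\max_if_i(\mathbf p))\le\varrho^2$.*

*Put $s=64\Lambda/\varrho^2$ and $Y=\|\mathbf w_{k+1}-\mathbf p\|^2-\|\mathbf w_k-\mathbf p\|^2$. Then $sY\le1$ and*
$$\log\mathbb E_ke^{sY}\le2s\eta_k\Big[G(\mathbf p)-\Big(1-\frac1{24\Lambda}\Big)G(\mathbf w_k)\Big].$$

**Proof.** Write $\eta=\eta_k$ and $\mathbf w=\mathbf w_k$, and let $g_i$ be the subgradient used if $j_k=i$.

If $e_i(\mathbf w)\le1$, then $\|g_i\|\le C$. Otherwise tameness gives $\|g_i\|^2\le CA(V_k)e_i(\mathbf w)$. Moreover, $\ell(a,y)\le\bar\ell(0)+|a\ell'(a,y)|$ and the definition of $A$ give $\|g_i\|\le CA(V_k)(1+\|\mathbf w\|)$. With $\nu=10^{-4}$, condition (2.1) therefore yields
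$$\eta\|g_i\|^2\le\frac\nu{\Lambda^2}(\epsilon+e_i(\mathbf w)),\qquad \eta\|g_i\|\le\frac\nu{\Lambda^2}(1+\|\mathbf w\|).\tag{4.1}$$

We claim that $\eta\|g_i\|\le\varrho$ and $sY\le1$. In case (a), both follow from the second inequality in (4.1). In case (b), use the first inequality and $f_i(\mathbf w)\le f_i(\mathbf p)+\varrho\|g_i\|$ to get
$$(\eta\|g_i\|)^2\le\nu\varrho^2+\nu\varrho\,\eta\|g_i\|.$$
Hence $\eta\|g_i\|\le\varrho$. Convexity also gives
$$Y\le2\eta(f_i(\mathbf p)-f_i(\mathbf w))+\nu\eta(1+f_i(\mathbf w))\le2\eta(1+f_i(\mathbf p))\le1/s.$$

The claim implies $|Y|\le3\varrho\eta\|g_{j_k}\|$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$s^{-1}\log\mathbb E_ke^{sY}\le2\eta(G(\mathbf p)-G(\mathbf w))+(1+576\Lambda)\eta^2\mathbb E_k\|g_{j_k}\|^2.$$
Finally, (4.1) and Lemma 7(a) give $\eta\mathbb E_k\|g_{j_k}\|^2\le\nu G(\mathbf w)/\Lambda^2$. ∎

### 4.2 Challenge and Novelty of the Analysis

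As in Lei et al. (2021), we first bound the norm of the iterates. For a fast-growing loss this is insufficient, since a norm bound $R$ permits losses of size $e^R$.

Lemma 7(a) bounds every individual loss by about $nG(\mathbf w_t)$. However, $G(\mathbf w_t)$ need not stay small, because one step on an example with large loss can disturb all predictions at once. We show instead that $\mathbf w_t$ stays *close to* a point where $G$ is small, using a chain of sublevel sets at geometrically decreasing distances.

Distances to sublevel sets are used by Yang and Lin (2018), and stopping-time localization by Li et al. (2023). The exponential drift estimate follows Hajek (1982).

## 5. Analysis of the Upper Bound

### 5.1 Estimation of Norm

Fix $t\le T$ and write $H=H_t$, $\mathbf c=\mathbf c_t$ and $D=4\sqrt{HS_t}$. The ball $\mathcal B_t=\{\mathbf w:\|\mathbf w-\mathbf c\|\le D\}$ consists of points of norm at most $5\sqrt{HS_t}$, so it lies in $\mathcal B$.

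**Lemma 9.** *With probability at least $1-e^{-32\Lambda}$, for all $0\le k\le t$ with $k<\tau$,*
$$\|\mathbf w_{k+1}-\mathbf c\|^2+\sum_{j\le k}\eta_jG(\mathbf w_j)\le D^2.$$

**Proof.** Stop at $\tau$ or on leaving $\mathcal B_t$. Before then Lemma 8 applies with $\mathbf p=\mathbf c$ and $\varrho=D$: condition (a) holds if $S_t>1$, and condition (b) holds if $S_t\le1$, since then $\mathbf c=0$ and $D^2=16QS_t$. As $G\ge0$ on $\mathcal B$, the stopped process
$$\exp\Big(s\sum_{j\le k}\big[Y_j-2\eta_jG(\mathbf c)+\eta_jG(\mathbf w_j)\big]\Big)$$
is a supermartingale. By Lemma A.1, the sum stays below $D^2/2$ with the stated probability. The left side of the assertion is then at most $HS_t+6HS_t+D^2/2<D^2$. In particular, the stopping is never caused by leaving $\mathcal B_t$. ∎

### 5.2 Estimation of Individual Losses

**Lemma 10.** *Let $n<\infty$, $\bar V=150n\Lambda H$ and $\eta^*=\max_{k\le t}\eta_k$. On the event of Lemma 9, outside a further event of probability at most $T^3e^{-8\Lambda}$, the following holds. If $t\le\tau$, there is $\mathbf p$ with*
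$$1+\max_if_i(\mathbf p)\le\bar V,\qquad\|\mathbf w_t-\mathbf p\|^2\le192\Lambda\eta^*\bar V.$$

**Proof.** Put $\Delta=128H$, $\varrho_m=2^{-m}D$ and $G_m=3H+m\Delta$. Define the closed convex sets
$$\mathcal C_m=\{\mathbf w\in\mathcal B_t:G(\mathbf w)\le G_m\}\ni\mathbf c.$$
Let $N$ be the first $m\ge0$ with $\varrho_m^2<192\Lambda\eta^*\bar V$. Since $S_t\le T\eta^*$, we have $N\le\lceil\log_4T\rceil\le\Lambda$. Also $nH\ge Qn\epsilon/2\ge Q/2$. Thus Lemma 7(a) gives $1+\max_if_i\le\bar V$ on $\mathcal C_N$.

Set $k_0=1$. For $m<N$, let $k_{m+1}$ be the first index with
$$\sum_{k_m\le j<k_{m+1}}\eta_j\ge2\varrho_m^2/\Delta.$$
For these $m$ we have $\eta^*\le\varrho_m^2/\Delta\le S_t/8$. The sums therefore total at most $4D^2/\Delta=S_t/2$, and so $k_N\le t$.

We prove by induction on $m\le N$ that
$$\operatorname{dist}(\mathbf w_k,\mathcal C_m)\le\varrho_m\qquad\text{for }k_m\le k\le\min\{t,\tau\}.\tag{5.1}$$
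For $m=0$ this is Lemma 9. For the inductive step, put $d_k=\operatorname{dist}(\mathbf w_k,\mathcal C_{m+1})$ and $s=64\Lambda/\varrho_m^2$. For $k\ge k_m$, let $Z_k=e^{sd_k^2}$ if $k\le\tau$ and all of $\mathbf w_{k_m},\dots,\mathbf w_k$ lie in $\mathcal B_t$ and within $\varrho_m$ of $\mathcal C_m$. Otherwise let $Z_k=0$.

Suppose $Z_k>0$ and $k<\tau$. Lemma 8(b) applies with $\varrho=\varrho_m$ and with $\mathbf p$ the projection of $\mathbf w_k$ onto $\mathcal C_{m+1}$. Note that $d_{k+1}^2\le d_k^2+Y$.

If $d_k\le\varrho_m/4$, then $sd_{k+1}^2\le4\Lambda+1\le8\Lambda$.

If $d_k>\varrho_m/4$, let $\mathbf p'$ be the projection of $\mathbf w_k$ onto $\mathcal C_m$. The point $\frac14\mathbf p'+\frac34\mathbf w_k\in\mathcal B_t$ is within $\varrho_m/4$ of $\mathbf w_k$, so it is not in $\mathcal C_{m+1}$. By convexity, $G(\mathbf w_k)\ge G_{m+1}+\Delta/3$. Since $G_{m+1}+\Delta/3\le2\Lambda\Delta$, the bracket in Lemma 8 is at most $-\Delta/4$.

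Combining the two cases gives
$$\mathbb E_kZ_{k+1}\le e^{-s\eta_k\Delta/2}Z_k+e^{8\Lambda},\qquad Z_{k_m}\le e^{64\Lambda}.$$
Hence $\mathbb EZ_k\le Te^{8\Lambda}$ for $k_{m+1}\le k\le t$. The event $\{Z_k>0,\ d_k>\varrho_m/2\}$ forces $Z_k>e^{16\Lambda}$, so it has probability at most $Te^{-8\Lambda}$. A union bound over at most $T^2$ pairs $(m,k)$ proves (5.1). Take $m=N$ and $k=t$. ∎

### 5.3 Estimation of Learning Rates

**Proof of Theorem 2.** The events of Lemmas 9 and 10 hold for all $t\le T$ with probability at least $1-\delta/2$. Suppose they hold and $\tau=t\le T$.

If $V_t=\bar\ell(5\kappa\sqrt{H_tS_t})$, then $\mathbf w_t\in\mathcal B_t$ shows that $t$ is tame, a contradiction.

Otherwise $V_t=4\bar V$. Move along the segment from the point $\mathbf p$ of Lemma 10 to $\mathbf w_t$. While $f_i\le V_t$, the function $\sqrt{1+f_i}$ has Lipschitz constant at most $\kappa\sqrt{A(V_t)}/2$. By (2.1), it increases by at most
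$$\tfrac\kappa2\sqrt{192\Lambda\eta^*A(V_t)\bar V}<\sqrt{\bar V}.$$
Thus $1+f_i$ never reaches $4\bar V$, and again $t$ is tame.

It follows that $\tau=\infty$. Lemma 9 with $t=k=T$ and convexity give $\bar{\mathbf w}_T\in\mathcal B$ and $G(\bar{\mathbf w}_T)\le16H_T\le16Q\epsilon$. Lemma 7(a) finishes the proof. ∎

## 6. Analysis of the Lower Bound

Put $\Psi(a)=L'(a)/a$. Choose $0<c_L\le C_L$ such that:

- $|L'(a)|\ge c_L$ for $|a|\ge1$;
- $c_L\le-\ell'(a,1)\le C_L$ for $|a|\le1/2$;
- if $L$ is not even, $|\ell'(a,y)|\le C_L$ for $a<y$ and $y\in\{0,1\}$.

Set $c_0=1/(8C_L)$ and $c_1=10^{-5}/C_L$.

Both distributions below give the label $1$ probability $\epsilon$, use the label $0$ otherwise, and admit a zero-loss vector of squared norm at most $2R^2$. Assumption 2 follows because
$$\min\{2\lambda R^2,\epsilon\ell(0,1)\}\le(2\lambda R^2)^\alpha(\epsilon\ell(0,1))^{1-\alpha}=O(\lambda^\alpha).$$
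Assumption 3 holds because the dimension is three and the excess loss of a truncated predictor is nonnegative and bounded. Assumption 1 is immediate.

**Lemma 11.** *If $S_T\le c_0R^2/\epsilon$, the conclusion of Theorem 5 holds.*

**Proof.** Take the input $(0,1/R,0)$ with label $1$ and probability $\epsilon$, and otherwise the input $0$ with label $0$. By Markov's inequality, with probability at least $3/4$ the stepsizes spent on the first input total at most $4c_0R^2$. Its prediction then stays in $[0,1/2]$, so every output has error at least $\epsilon\ell(1/2,1)$. ∎

**Proposition 12.** *Let $T_0\le T$ satisfy $S_{T_0}\ge c_0R^2/\epsilon$. Suppose the hypotheses of Theorem 5 hold with $T_0$ replacing $T$ in (2.2) and in the inequality of (ii), with $J$ unchanged. Then its conclusion holds for all outputs up to time $T$.*

Lemma 11 and Proposition 12 with $T_0=T$ prove Theorem 5. We now prove the proposition.

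A large constant $K=K(\ell,\Gamma)$ is fixed in Section 6.3, and $K_1=64K/(c_Lc_1)$. The constant $c$ is chosen last. By (2.2) and $T_0\ge c_0R^2/(\Gamma\epsilon)$, taking $c$ small makes $M$, $R/(MJ)$, $1/\epsilon$ and $n\epsilon$ as large as needed.

### 6.1 Construction

Let $\sigma=c_1R^2/(\epsilon J)$, and let $b_j$ be the first time with $S_t\ge j\sigma$, for $1\le j\le J$. Each block $(b_j,b_{j+1}]$ has total stepsize at least $\sigma/2$. Since $2^{J-2}>T_0$, there are consecutive blocks $I,I'$ with $|I'|\ge|I|/2$. Let $t_*$ be the last index of $I'$. Then $S_{t_*+1}\le2c_1R^2/\epsilon$.

Call $t$ *hot* if $\eta_t\Psi(M)\ge1$, and let $t_h$ be the first hot time. We have
$$t_h\le b_1,\qquad\text{and every }t\in[t_h,t_*+1]\text{ is hot}.\tag{6.1}$$
Under (i) this is clear. Under (ii), the non-hot steps up to $T_0$ total at most $cR^2/(\epsilon J^2)$. So there are hot times in both $[1,b_1]$ and $(t_*+1,T_0]$, and unimodality gives (6.1).

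Put
$$\theta=K_1JM/R\le\tfrac14,\qquad \mu=10^4/\min\{n,|I'|\}\le\epsilon.$$
The distribution has five inputs:

- the *driver* $\phi_2=(4,1,0)/R$, with label $1$ and mass $\epsilon$;
- the *rare inputs* $\pm\phi_1=\pm(1,\theta,-\theta)$, with label $0$ and mass $\mu$ each;
- the *common inputs* $\pm\phi_0=\pm(1,0,0)$, with label $0$, sharing the remaining mass equally.

The vector $(0,R,R)$ has zero loss.

By Chebyshev's inequality, with probability at least $0.99$, the empirical masses of $\phi_2$ and $\pm\phi_1$ are within a factor two of their true masses, and those of $\pm\phi_0$ are at least $1/3$. Fix such a sample.

Let $W(E)$ be the total stepsize of driver steps in a set $E$ of times. Let $\xi_t$ equal $4C_L/R$ at driver steps, $-c_L$ at common steps and $0$ at rare steps. Each of the following events has probability at least $0.98$.

1. $W([1,t_*])\le400c_1R^2$ and $W([1,t_h))\le200cR^2/J^2$.
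2. $W(I)\ge c_1R^2/(8J)$.
3. There are at most $1/(4\theta^2)$ rare steps in $I\cup I'$, and $+\phi_1$ is drawn during $I'$.
4. $\sum_{t\in E}\eta_t\xi_t\le1$ for every interval $E\subseteq[1,t_h)$.

Event 1 follows from Markov's inequality. Event 2 follows from Chebyshev's inequality, since $\mathbb EW(I)\ge c_1R^2/(4J)$ and $\operatorname{Var}W(I)\le\Gamma\,\mathbb EW(I)$.

For event 3, the expected number of rare steps is at most $12\mu|I'|$, which by (2.2) is at most $12\cdot10^4cK_1^2/\theta^2$. The probability of never drawing $+\phi_1$ in $I'$ is at most $e^{-\mu|I'|/2}\le e^{-5000}$.

For event 4, $\mathbb Ee^{R\xi_t}\le6\epsilon e^{4C_L}+e^{-c_LR}\le1$. Since $\eta_t\le1$ before $t_h$, Jensen's inequality gives $\mathbb Ee^{R\eta_t\xi_t}\le1$. Lemma A.1 and a union bound over starting times bound the failure probability by $T_0e^{-R}\le(2/e)^R$.

### 6.2 Onset of Instability

Write $\mathbf w_t=(u_t,v_t,v'_t)$, and in this section let $\tau$ be the first time with $|u_t|\ge KM$.

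**Lemma 13.** *On events 1–4, $\tau\le t_*+1$ and $\tau$ is hot. All coordinates of $\mathbf w_t$ have modulus at most $R/100$ for $t<\tau$.*

**Proof.** Put $F=\theta(v-v')$, so that $\langle\mathbf w,\phi_1\rangle=u+F$. A step on $\pm\phi_i$, $i\le1$, subtracts $d\phi_i$, where $d$ has the sign of $\langle\mathbf w,\phi_i\rangle$. While all coordinates are at most $R/100$ in modulus, a driver step raises $v$ by an amount in $[c_L\eta_t/R,\,C_L\eta_t/R]$, and raises $u$ by four times as much.

*Times $t\le t_h$.* We show by induction that
$$\|\mathbf w_t\|\le5C_LW([1,t))/R,\qquad |u_t|\le M/4+1.$$
By event 1, the first bound implies $|F_t|\le M/4$ and $\|\mathbf w_t\|\le R/100$.

For large $M$ we have $|L'(a)|\le\Psi(M)|a|$ on $[-M,M]$. So before $t_h$, the coefficient $d$ lies between $0$ and $\langle\mathbf w,\phi_i\rangle$. Since $\|\phi_i\|^2\le2$, common and rare steps do not increase the norm. This proves the first bound.

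A common step moves $u$ toward $0$, and a rare step moves it toward $-F$, in both cases without overshooting. Hence $|u|$ can leave $[0,M/4]$ only by a driver step. From that step until it returns, each step increases $|u|$ by at most $\eta_t\xi_t$. Event 4 proves the second bound.

*Times $t_h\le t\le t_*+1$ with $t<\tau$.* A rare step that ends before $\tau$ has $|d|\le2KM$. It changes $F$ by at most $4\theta^2KM\le KM$, and moves $F$ toward $0$ if $|F|\ge KM$. It leaves $v+v'$ unchanged. By induction,
$$-2KM\le F_t\le2KM+\frac{\theta C_LW([1,t))}R,\qquad 0\le v_t+v'_t\le\frac{C_LW([1,t))}R.$$
With event 1, this gives $|v_t|,|v'_t|\le R/100$. Also $|u_t|<KM\le R/100$, which closes the induction.

Now suppose $\tau>t_*+1$. By events 2 and 3, throughout $I'$,
$$F_t\ge-2KM+\frac{\theta c_LW(I)}R-KM\ge5KM.$$
When $+\phi_1$ is drawn in $I'$, its prediction is therefore some $a\ge4KM$. That time is hot, so $d=\eta_tL'(a)\ge a$. Then $|u_{t+1}|\ge3KM$, a contradiction. Thus $t_h<\tau\le t_*+1$, and $\tau$ is hot by (6.1). ∎

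### 6.3 Divergence and Failure of Averaging

Continue the run beyond $T$ with stepsize $\eta_T$. Call a step *steep* if its residual $a-y$ is nonnegative or $L$ is even. Each step is steep with conditional probability at least $1/3$. Any other step changes $u$ by at most $C_L\Gamma$.

Let $t_1<t_2<\cdots$ be the steep times from $\tau$ on, and put $t_0=\tau-1$. By a binomial tail bound, there is an absolute integer $m_0$ such that, with conditional probability at least $0.99$,
$$t_k-\tau<m_0k\qquad\text{for all }k\ge1.$$
With conditional probability at least $0.99$, all steps in $[\tau,\tau+\log R]$ are common, since $\epsilon\log R$ is small. Assume both events. Together with the earlier ones, they have probability above $3/4$.

Put $B=4m_0(e\Gamma)^{m_0}$ and $U_k=|u_{t_k+1}|$, so that $U_0\ge KM$. We claim that, for $K$ large enough,
$$U_k\ge B^kU_{k-1}\qquad(k\ge1).\tag{6.2}$$

Suppose (6.2) holds below $k$. Then $U_j\ge KMB^{j(j+1)/2}$ for $j<k$. The non-steep steps between $t_j$ and $t_{j+1}$ move $u$ by at most $m_0(j+1)C_L\Gamma\le U_j/10$ in total. So on $(t_j,t_{j+1}]$, the sign of $u_t$ is constant and $0.9U_j\le|u_t|\le1.1U_j$.

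For such $t$, the total variation of $u$ since time $\tau-1$ is at most
$$R/100+2.2\sum_{i<j}U_i+1.1U_j\le R/100+2|u_t|.$$
Every step changes $v$ and $v'$ by at most a quarter of the change in $u$. Hence
$$|v_t|,|v'_t|\le R/50+|u_t|/2.\tag{6.3}$$

Now consider step $t_k$. If it is common, its residual has modulus at least $0.9U_{k-1}$. If it is not, then $R\le e^{m_0k}\le U_{k-1}/2$, and (6.3) gives $|v|,|v'|\le|u|$. Its residual then has modulus at least $|u|/2$ for a rare input and $2|u|/R$ for the driver.

In every case, the residual has modulus at least $e^{-m_0k}U_{k-1}\ge M$, and the first coordinate of the input has modulus at least $e^{-m_0k}$. Under either (i) or (ii), $\eta_{t_k}\Psi(M)\ge\Gamma^{-m_0k}$. By Assumption 4, this step moves $u$ by at least
$$\min\{1,\omega(1)\}\,(\Gamma e^{2+\gamma})^{-m_0k}K^\gamma B^{\gamma k(k-1)/2}\,U_{k-1}.$$
The exponent of $B$ is quadratic in $k$. So one choice of $K=K(\ell,\Gamma)$ makes this at least $(B^k+2)U_{k-1}$ for every $k\ge1$, which proves (6.2).

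**Proof of Proposition 12.** Take an output $(u,v,v')=\sum_{j\le t}\pi_j\mathbf w_j$. We claim that
$$\sum_{\tau\le j\le t}\pi_j|u_j|\le2\Big|\sum_{\tau\le j\le t}\pi_ju_j\Big|.\tag{6.4}$$
If $t\le t_1$, all terms have the same sign. If $t_k<t\le t_{k+1}$ with $k\ge1$, the terms after $t_k$ have the same sign and total at least $0.9\pi_{t_k+1}U_k$ in modulus. The moduli of the earlier terms total at most
$$1.1\,m_0k\,\Gamma^{m_0k}B^{-k}\pi_{t_k+1}U_k\le0.3\,\pi_{t_k+1}U_k.$$
This proves (6.4).

Lemma 13, (6.3) and (6.4) give $|v|\le R/25+|u|$. If $|u|\ge1$, the common inputs contribute an error of at least $L(1)/3$. Otherwise the prediction at the driver is at most $1/2$, and the error is at least $\epsilon\ell(1/2,1)$. ∎

### 6.4 Counting Passes

**Proof of Corollary 6.** Write $\approx$ and $\lesssim$ for comparison up to logarithmic factors. Except in (c), take $\epsilon\approx n^{-\alpha/(1+\alpha)}$, with $\epsilon\ge n^{-\alpha/(1+\alpha)}$. Then $n\epsilon\approx\epsilon^{-1/\alpha}\approx n^{1/(1+\alpha)}$.

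For $q<\infty$, the two terms defining $V_t$ give
$$A(V_t)\lesssim(nS_t^{-\alpha})^{1-2/q},\qquad A(V_t)\lesssim\max\{1,S_t\}^{\chi-1}.\tag{6.5}$$
For $q=\infty$ the first bound still holds, and $A(V_t)\lesssim n$. In all lower bounds with $q=\infty$, we take $M$ to be a large multiple of $J$, so that the inequality in (ii) is automatic.

If $q(1-\alpha)\le2$, then $\chi-1\le\alpha$. By (6.5), a constant stepsize $\eta\approx\epsilon$ satisfies (2.1), and $T\approx n$. Assume from now on that $q(1-\alpha)>2$.

(a) For $\eta_t=\eta_1t^{\alpha/(1-\alpha)}$ we have $S_t^{-\alpha}\approx\epsilon\eta_T/\eta_t$. Thus $\eta_tA(V_t)\lesssim\eta_T(n\epsilon)^{1-2/q}$. Condition (2.1) holds with $\eta_T\approx(n\epsilon)^{-(1-2/q)}$, which gives $T\approx n^{1+p_1}$.

Conversely, apply Theorem 5(ii), with $M=(n\epsilon)^{1/q}$ if $q<\infty$. Its hypotheses hold for $T/n$ up to a threshold $\approx R^2/M^2\approx n^{p_1}$.

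(b) For $q<\infty$, use the first bound in (6.5) when $S_t\ge n^{1/\chi}$ and the second otherwise. For every $q$ we get $A(V_t)\lesssim n^{1-1/\chi}$. A constant stepsize $\eta\approx n^{1/\chi-1}$ therefore works, with $T\approx n^{1+p_2}$.

Conversely, by Lemma 11 we may assume $S_T>c_0\epsilon^{-1/\alpha}$. If $q<\infty$, put $\epsilon'=n^{-\alpha/\chi}$ and $M=cR_{\epsilon'}/J$. If $q=\infty$, define $\epsilon'$ by the same relation between $M$ and $R_{\epsilon'}$. In both cases $\epsilon'\ge\epsilon$.

Let $T_0=\lceil T(\epsilon/\epsilon')^{1/\alpha}\rceil$. Monotonicity gives $S_{T_0}\ge(T_0/T)S_T\ge c_0(\epsilon')^{-1/\alpha}$. Proposition 12 applies at accuracy $\epsilon'$ for $T_0$ up to a threshold $\approx n$, that is, for $T$ up to a threshold $\approx n^{1+p_2}$. Finally, $p_2/p_1=(1-\alpha+2\alpha/q)^{-1}>1$.

(c) Let $n=\infty$. For $q<\infty$, the second bound in (6.5) allows $\eta\approx\epsilon^{(\chi-1)/\alpha}$, hence $T\approx\epsilon^{-\chi/\alpha}$. Theorem 5(ii) with $M=cR/J$ gives the matching lower bound. For $q=\infty$, choose $\epsilon$ so that $R=MJ/c=O(\log^2T)$. The statement about reuse is (a) expressed in terms of $T$. ∎

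## 7. Conclusions

Self-bounding is not needed for the learning rates of multi-pass SGD, because repeated visits keep each training example in a region where gradient steps are stable. Beyond the threshold $q(1-\alpha)=2$, this effect determines the number of passes, makes warm-up polynomially faster, and makes reused data preferable to fresh data in the worst case. It remains open whether strongly oscillating stepsizes can beat Corollary 6(a) for finite $q$, and whether the lower bounds hold for a single distribution that does not vary with $n$.

## Appendix A. Concentration Inequalities

**Lemma A.1** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.*

**Lemma A.2** (Lei et al., 2021, Lemmas 20 and 25). *Let Assumption 1 hold and $D\ge1$. With probability at least $1-\delta/4$, all $\|\mathbf w\|\le D$ satisfy*
$$\mathcal E_{\mathbf z}(\hat h_{\mathbf w})-\mathcal E_{\mathbf z}(h_\rho)\ge\tfrac12\big(\mathcal E(\hat h_{\mathbf w})-\mathcal E(h_\rho)\big)-C\Theta,$$
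*where $\Theta=D\sqrt{\Lambda/n}$. Under Assumption 3 one may take*
$$\Theta=(D^\zeta/n)^{\frac2{4-2\beta+\beta\zeta}}+(D^\zeta/n)^{\frac2{2+\zeta}}+\Lambda n^{-\frac1{2-\beta}}.$$

The first version combines their Lemma 20 with Hoeffding's inequality for $h_\rho$. Both versions involve $\ell$ only on $[-b,b]$, where it is uniformly Lipschitz because $\bar\ell$ is finite. Their self-bounding hypothesis is met by replacing $\ell$ outside this interval with a convex Lipschitz extension that increases outward.

## Appendix B. Proof of Lemma 7

In the capacity-independent case, put $\beta=0$. In both cases $\epsilon\ge n^{-r}$ implies $n^{-1}\le\epsilon^{2-\beta}$.

(a) The condition $\epsilon\ge n^{-r}$ reads $R/\sqrt n\le\epsilon$ in the first case, and $R^\zeta/n\le\epsilon^{(4-2\beta+\beta\zeta)/2}$ in the second. Also $4-2\beta+\beta\zeta\ge2+\zeta\ge2\zeta$. So Lemma A.2 with $D=8\sqrt QR$ has $\Theta\le C\sqrt{Q\Lambda}\,\epsilon$. For large $C_1$, its remainder is at most $(Q-1)\epsilon$. Now use $\mathcal E_{\mathbf z}(\mathbf w)=\mathcal E_{\mathbf z}(\hat h_{\mathbf w})+\frac1n\sum_ie_i(\mathbf w)$.

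(b) Let $s\in[1,S_T]$ be a power of two and $\mathbf w=\mathbf w_{1/s}$. Then $\|\mathbf w\|^2\le c_\alpha s^{1-\alpha}$. Write
$$\mathcal E_{\mathbf z}(\mathbf w)-\mathcal E_{\mathbf z}(h_\rho)=\frac1n\sum_ie_i(\mathbf w)+\big(\mathcal E_{\mathbf z}(\hat h_{\mathbf w})-\mathcal E_{\mathbf z}(h_\rho)\big).$$
Both terms have mean in $[0,c_\alpha s^{-\alpha}]$. The first is nonnegative, and the second has variance at most $Cs^{-\alpha\beta}/n\le Cs^{-2\alpha}$. So the left side has expected modulus at most $Cs^{-\alpha}$.

There are at most $C\Lambda$ such values of $s$. By Markov's inequality, with probability at least $1-\delta/4$, the left side is at most $Qs^{-\alpha}/2$ for all of them. If $S_t>1$, choose $s\le S_t<2s$ and $\mathbf c_t=\mathbf w_{1/s}$. Otherwise choose $\mathbf c_t=0$, for which $\mathcal E_{\mathbf z}(0)\le\bar\ell(0)\le Q$. Since $Q\epsilon\le2H_t$, the claim follows. ∎
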